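\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{On Learning a Hidden Graph That Is Easy to Verify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the reconstruction of an arbitrary hidden graph from path queries or distance queries. Even a tree with one extra edge can require quadratically many path queries. We show that for sparse graphs the only obstacle to subquadratic learning is the cost of verification. Suppose a graph has $n$ vertices and at most $m$ edges, where $m\ge n$, and the answers to some $C$ queries determine all the other answers. We give a randomized algorithm that knows neither $m$ nor $C$ and learns the graph with $\tilde O(\sqrt{nmC})$ expected queries. This holds for path queries in all directed graphs. It also holds for distance queries in strongly connected directed graphs and connected undirected graphs with polynomially bounded integer weights. For directed graphs we prove a lower bound of $\Omega(\min\{n^2,\sqrt{nmC}\})$ for all $n\le m\le C\le n^2$. The worst-case query complexity of sparse directed graphs is therefore $\tilde\Theta(n\sqrt C)$.

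\keywords{Active learning \and Graph learning \and Graph verification \and Path queries \and Distance queries.}
\end{abstract}

\section{Introduction}

In \textbf{query learning of graphs}, the vertices of a graph are known and its edges must be inferred from measurements. A \textbf{path query} reports whether one vertex can reach another, as when an intervention on one variable of a causal network is seen to affect a second~\cite{BH}. A \textbf{distance query} reports the length of a shortest path, as when two species are compared~\cite{Hein}. Measuring all pairs always works, and the basic question is for which graphs far fewer measurements suffice.

Wang and Honorio~\cite{WH} introduced path queries and learned rooted trees of bounded degree with $O(n\log^2 n)$ of them. Afshar et al.~\cite{AGMO} improved this to $O(n\log n)$. Wang and Honorio also asked whether more general acyclic graphs can be learned with subquadratically many queries, and found sparse families that need $\Omega(n^2)$.

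Janardhanan and Reyzin~\cite{JR} showed that one extra edge in a bounded-degree tree can already force $\Omega(n^2)$ queries. They learned such almost-trees of height $h$ with $O(n\log^3n+nh)$ queries and asked what happens with more extra edges. Afshar and Goodrich~\cite{AG} obtained the optimal bound $\Theta(n\log n+nh)$ for almost-trees, and gave algorithms for multitrees and butterfly networks. Partial orders of width $w$ can be learned with $O(n(w+\log n))$ queries~\cite{DKMRV}.

For distance queries, Kannan, Mathieu and Zhou~\cite{KMZ} learned connected unweighted graphs of bounded degree with $\tilde O(n^{3/2})$ queries. Work on weighted graphs has turned to additional types of queries~\cite{GLP}. Here and below, a tilde hides factors polylogarithmic in $n$.

Each of these subquadratic algorithms depends on special structure in the target. In this work we allow arbitrary graphs and compare learning with \textbf{verification}~\cite{BEE,RS}. Let $C(G)$ be the number of queries needed to confirm a correct guess of $G$. No algorithm that is correct on all graphs can use fewer. The quadratic lower bounds of~\cite{JR,WH} all start from graphs with $C(G)=\Omega(n^2)$, so one may ask whether a sparse graph can be that hard for any other reason.

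Our main result (Theorem~\ref{thm:upper}) shows that it cannot. Every graph with at most $m\ge n$ edges can be learned with
\[
\tilde O\Bigl(\sqrt{n\,m\,C(G)}\Bigr)
\]
queries, with no assumption on its degrees, height, roots or number of extra edges. One proof covers both path queries and weighted distance queries. For sparse graphs the bound is the geometric mean of $C(G)$ and $n^2$. Hence a sparse family can be learned with $n^{2-\Omega(1)}$ queries, by an algorithm correct on all graphs, exactly when it can be verified with $n^{2-\Omega(1)}$ queries (Corollary~\ref{cor:sparse}).

Theorem~\ref{thm:lower} shows that for directed graphs the bound is optimal up to logarithmic factors, throughout the range in which it is below $n^2$. We also bound the complexity of the recognition problem of Faigle and Tur\'an~\cite{FT} for every partial order (Corollary~\ref{cor:rec}). Our results concern queries only, and our algorithm does not run in polynomial time. On trees and other special families, the algorithms cited above can use fewer queries.

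Several ingredients are known. That a partial order is verified by its covers and critical pairs is classical; see~\cite{ADD,FT,Heitzig}. Predicting by majority vote is the halving method~\cite{Lit}. Our use of entropy follows the proof of the pinning lemma~\cite{Mon,RT}. Predicting all answers and then repairing them is also used in generalized sorting~\cite{DM}. The main new step is Lemma~\ref{lem:structure}, which shows that the prediction errors at one vertex point to errors at other vertices.

\section{Preliminaries}

Let $G=(V,E)$ be the hidden graph, where $V$ is known and $|V|=n\ge2$.

\begin{definition}[query models]
In the \emph{path model}, $G$ is any directed graph, and the query $(u,v)$ returns whether $u$ reaches $v$. In the two \emph{distance models}, $G$ has positive integer edge weights and is, respectively, a strongly connected directed graph or a connected undirected graph. The query $(u,v)$ then returns the distance from $u$ to $v$.
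\end{definition}

To \emph{learn} $G$ is to output the answers to all queries. This recovers the edges of an acyclic graph without transitive edges. It also recovers a weighted graph in which every edge is the unique shortest path between its ends. An algorithm is \emph{exact} if its output is always correct on every graph of the model. We store all answers, so no algorithm makes more than $n^2$ queries.

\begin{definition}[verification complexity]
A \emph{certificate} for $G$ is a set of queries such that every graph of the model that agrees with $G$ on these queries agrees with $G$ on all queries. The least size of a certificate is $C(G)$.
\end{definition}

The queries of any run of an exact algorithm form a certificate. We treat the three models together through the following notion.

\begin{definition}[distance function]
A \emph{distance function} on $V$ is a map $d:V\times V\to\mathbb Z$ that satisfies $d(v,v)=0$, the triangle inequality, and $d(u,v)+d(v,u)>0$ for $u\ne v$. We say that $z$ is \emph{between} $u$ and $v$ if $d(u,z)+d(z,v)=d(u,v)$.
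\end{definition}

\begin{definition}[links, extreme pairs, essential pairs]
Let $u\ne v$. The pair $(u,v)$ is a \emph{link} if no third vertex is between $u$ and $v$. It is \emph{extreme} if there is no third vertex $z$ such that $u$ is between $z$ and $v$, or $v$ is between $u$ and $z$. It is \emph{essential} if it is a link or is extreme. We write $\ell(d)$ and $s(d)$ for the numbers of links and of essential pairs.
\end{definition}

In unweighted undirected graphs, extreme pairs are known as mutually maximally distant pairs~\cite{OP}.

For fixed $y$, the relation ``$a$ is between $y$ and $b$'' is a partial order with least element $y$. Closed walks have positive length, so a walk from $u$ to $v$ of length $d(u,v)$ repeats no vertex. Such a walk with the most vertices consists of links, and we call it a \emph{geodesic}. Thus $d$ is determined by its links and their lengths, and $n\le\ell(d)\le s(d)\le n^2$.

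\begin{definition}[double]
The \emph{double} of $d$ is the function $D$ on ordered pairs of points of $W=V\times\{0,1\}$ given by
\begin{gather*}
D((u,i),(v,i))=d(u,v),\qquad D((v,0),(u,1))=-d(u,v),\\
D((u,1),(v,0))=\infty.
\end{gather*}
\end{definition}

A \emph{pair} of $W$ will mean an ordered pair of distinct points on which $D$ is finite. Betweenness and links in $D$ refer to finite values only. Each value $d(u,v)$ with $u\neq v$ appears in $D$ three times, twice with a plus sign and once with a minus sign. So any mistake about $d$ underestimates some value of $D$.

We write $H$ for entropy and $I$ for mutual information, both in nats.

\begin{lemma}\label{lem:info}
All random variables below take finitely many values.
\begin{enumerate}
\item[(i)] Let $\alpha=\Pr[(X,Z)\in\mathcal E]$, and let $\alpha'$ be the same probability when $X$ and $Z$ are replaced by independent copies. Then $\alpha\le I(X;Z)+2\alpha'$. If $\alpha=0$, then $\alpha'\le I(X;Z)$.
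\item[(ii)] Let $Z_1,\dots,Z_k$ be functions of a random hidden input. In any algorithm, the expected number of queries whose answer $X$ satisfies $\sum_iI(X;Z_i)\ge\theta$, under the posterior at the time of the query, is at most $\sum_iH(Z_i)/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality says that $I(X;Z)\ge\mathbb E\varphi-\ln\mathbb E'e^{\varphi}$ for every function $\varphi(X,Z)$, where $\mathbb E'$ refers to independent copies. For (i), take $\varphi=\lambda\mathbf 1_{\mathcal E}$, first with $\lambda=1$ and then with $\lambda\to-\infty$. For (ii), the sum of the posterior entropies of the $Z_i$ is nonnegative, and every query lowers it by $\sum_iI(X;Z_i)\ge0$ in expectation.
\qed
\end{proof}

\section{Learnability results}

We first relate certificates to essential pairs. This reduces all three models to the problem of learning a distance function.

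\subsection{Essential pairs}

\begin{lemma}\label{lem:double}
The double $D$ of $d$ satisfies the three axioms of a distance function and has at most $3s(d)$ links. A distance function that agrees with $d$ on the essential pairs of $d$ is equal to $d$.
\end{lemma}

\begin{proof}
Every triangle inequality for $D$ with a finite right side is a rearranged triangle inequality for $d$. The other two axioms are immediate.

Inside each copy of $V$, the links are those of $d$. The point $(z,0)$ is between $(v,0)$ and $(u,1)$ exactly when $v$ is between $u$ and $z$. The point $(z,1)$ is between them exactly when $u$ is between $z$ and $v$. Hence $((v,0),(u,1))$ is a link exactly when $u\ne v$ and $(u,v)$ is extreme.

If $d'$ agrees with $d$ on the essential pairs, its double $D'$ agrees with $D$ on the links of $D$. Summing along geodesics gives $D'\le D$. This means $d'\le d$ and $-d'\le-d$.
\qed
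\end{proof}

\begin{lemma}\label{lem:reduce}
In each model, every graph $G$ has an associated distance function $d_G$ on $n$ or $n+1$ vertices with $\ell(d_G)=O(n+|E|)$ and $s(d_G)=O(C(G))$. A value of $d_G$ costs at most two queries. Once $d_G$ is known, at most $s(d_G)$ further queries learn $G$.
\end{lemma}

\begin{proof}
In the distance models, let $d_G$ be the distance in $G$. Every link is an edge. Raising the value of a link by one preserves the triangle inequality. So does lowering by one the value of an extreme pair that is not a link, and that value stays positive. In the undirected model we change both orientations together. The new function is the distance in a complete weighted graph. So every certificate contains every essential pair, up to orientation in the undirected model, and $s(d_G)\le2C(G)$.

In the path model, number the vertices. Write $u\le v$ if $u$ reaches $v$, and either $v$ does not reach $u$ or the number of $u$ is at most that of $v$. This is a partial order in which each strongly connected component is a chain. Add a new least element $o$. Let $d_G(u,v)=0$ if $u\le v$, and $d_G(u,v)=1$ otherwise. This is a distance function.

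Consider an essential pair $(u,v)$ that avoids $o$. If its value is $1$, then $o$ is between $u$ and $v$. If its value is $0$, then $u$ is between $o$ and $v$. So the pair is of one of two kinds:
\begin{itemize}
\item a link with $u<v$, so that no $z$ has $u<z<v$ (a \emph{cover});
\item an extreme pair with $u\not\le v$, so that $z\le v$ for all $z<u$ and $u\le z$ for all $z>v$ (a \emph{critical pair}).
\end{itemize}
If $u$ and $v$ lie in one component, they are consecutive in its chain. There are at most $2n$ such pairs, and at most $2n$ pairs contain $o$.

Otherwise $u$ and $v$ lie in different components $S$ and $S'$. A cover joins the last vertex of $S$ to the first of $S'$, and requires an edge from $S$ to $S'$. This bounds $\ell(d_G)$. A critical pair joins the first vertex of $S$ to the last of $S'$. So $S\times S'$ holds only one essential pair. In both cases, the stated property shows that reversing all answers on $S\times S'$ leaves a transitive relation. Every certificate must therefore meet $S\times S'$, and $s(d_G)\le C(G)+4n$.

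Moreover $C(G)\ge n/2$. Indeed, a vertex that occurs in no query could be made isolated in the transitive closure, or made a source that reaches every vertex. Finally, querying the reverse of each cover identifies the components, and hence all the answers.
\qed
\end{proof}

\subsection{Arbitrary graphs}

\subsection*{Lower bound}

We construct graphs that hide many independent labels. Each label is slow to find, but two queries confirm it.

\begin{theorem}\label{thm:lower}
Let $n\le m\le C\le n^2$. In the path model and in the directed distance model, there is a family of graphs $G$ with $n$ vertices, $O(m)$ edges and $C(G)=O(C)$ with the following property. Any randomized algorithm that learns each member with probability at least $2/3$ makes $\Omega(\min\{n^2,\sqrt{nmC}\})$ expected queries on some member. In the path model the graphs are acyclic, and in the distance model the weights are $O(n)$.
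\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put
\[
k=\Bigl\lceil\frac m{1000n}\Bigr\rceil,\quad
w=\Bigl\lfloor\min\Bigl\{\sqrt{C/k},\frac n{8k}\Bigr\}\Bigr\rfloor,\quad
r=\Bigl\lfloor\frac{n-k(2w+2)}3\Bigr\rfloor.
\]
Then $kn\le m$, $w\ge12$ and $r=\Omega(n)$.

For each $l\in[k]$, take a \emph{block} of vertices $a_{l,i},b_{l,i}$ with $i\in[w]$, and two further vertices $\alpha_l,\beta_l$. Add the edges
\[
a_{l,i}\to b_{l,i},\quad a_{l,i}\to\alpha_l,\quad\beta_l\to b_{l,i},\quad\alpha_l\to\beta_{l'}\ \ (l'\ne l).
\]
Next take two paths $u_1\to\dots\to u_r$ and $v_r\to\dots\to v_1$, with edges from $u_r$ and $v_1$ to every $\beta_l$. For $j\in[r]$, take a vertex $z_j$ with edges from $u_j$ and $v_j$. At most two vertices remain, and they stay isolated. Finally, choose a \emph{label} $\sigma(j,l)\in[w]$ for each $j$ and $l$, and add the edges
\[
a_{l,\sigma(j,l)}\to z_j\to b_{l,\sigma(j,l)}.
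\]
There are $O(kn)=O(m)$ edges.

The ends of any path through $z_j$ are also joined by a path that avoids all the $z$-vertices. So only the queries $(a_{l,i},z_j)$ and $(z_j,b_{l,i})$ depend on the labels, and each of them tests whether $\sigma(j,l)=i$.

For a certificate, query the following pairs:
\begin{itemize}
\item all edges, and all pairs inside each block;
\item all pairs that contain $u_r$, $v_1$, some $\alpha_l$ or $\beta_l$, or an isolated vertex;
\item the pairs $(u_{j+1},z_j)$ and $(v_{j-1},z_j)$.
\end{itemize}
These are $O(kn+kw^2)=O(C)$ queries. The edges imply all positive answers. A negative answer to $(p,q)$ is implied by a negative answer to $(p',q')$ whenever $p'$ reaches $p$ and $q$ reaches $q'$. The following table covers all unqueried negative pairs.
\[
\begin{array}{l|l}
(p,q)&(p',q')\\\hline
q=a_{l,i},\ p\text{ outside block }l&(p,\alpha_l)\\
p=b_{l,i},\ q\text{ outside block }l&(\beta_l,q)\\
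q=u_j,\ p\text{ not on the $u$-path}&(p,u_r)\\
q=v_j,\ p\text{ not on the $v$-path}&(p,v_1)\\
p\in\{u_{j'},z_{j'}\},\ q\in\{u_j,z_j\},\ j'>j\ &(u_{j+1},z_j)\\
p\in\{v_{j'},z_{j'}\},\ q\in\{v_j,z_j\},\ j'<j&(v_{j-1},z_j)\\
(a_{l,i},z_j)&(a_{l,i},b_{l,\sigma(j,l)})\\
(z_j,b_{l,i})&(a_{l,\sigma(j,l)},b_{l,i})
\end{array}
\]

Now choose the labels independently and uniformly, and let $Q$ be the expected number of queries. Call a label \emph{exposed} once a test of it has succeeded or at least $w/2$ of its values have been tested. Given the history, an unexposed label is uniform on more than $w/2$ values. A test of it thus succeeds with probability at most $2/w$, and the expected number of exposed labels is at most $4Q/w$.

If some label is unexposed at the end, the output is correct with probability at most $2/w\le1/6$. So all $kr$ labels are exposed with probability at least $1/2$. Hence $Q\ge krw/8=\Omega(\min\{n^2,\sqrt{nmC}\})$.

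For distance queries, build the family on $n-1$ vertices and take the functions $d_G$ of Lemma~\ref{lem:reduce}. They have a common topological numbering $\nu$ by $1,\dots,n$, with $o$ first. The function $n\,d_G(u,v)+\nu(v)-\nu(u)$ is positive for $u\ne v$ and has the same betweenness relation as $d_G$. Its links form a strongly connected weighted graph with $O(m)$ edges. By Lemma~\ref{lem:double}, its $O(C)$ essential pairs form a certificate. A distance query to this graph reveals no more than one path query to $G$.
\qed
\end{proof}

\subsection*{Upper bound}

Our main theorem matches this bound up to logarithmic factors.

\begin{theorem}\label{thm:upper}
Fix a constant $c$. In each of the three models there is an exact randomized algorithm that is given only $V$ and learns $G$ with
\[
O\Bigl(\sqrt{n\,(n+|E|)\,C(G)}\,\log^3n\Bigr)
\]
expected queries. In the path model the bound holds for every directed graph. In the distance models it holds whenever the weights are at most $n^c$.
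\end{theorem}

Since every exact algorithm makes at least $C(G)$ queries, we obtain a characterization.

\begin{corollary}\label{cor:sparse}
Consider a family of graphs with at most $n^{1+o(1)}$ edges and, in the distance models, polynomially bounded weights. Some exact algorithm learns its members with $n^{2-\Omega(1)}$ expected queries if and only if they satisfy $C(G)\le n^{2-\Omega(1)}$.
\end{corollary}

Sparsity is needed here. With $m=C=n^{3/2}$, Theorem~\ref{thm:lower} gives graphs that can be verified with $O(n^{3/2})$ queries but need $\Omega(n^2)$ to learn.

We derive Theorem~\ref{thm:upper} from the following statement, in which a query returns one value of a hidden distance function.

\begin{proposition}\label{prop:class}
Fix $c$, and let $n\le m\le s\le n^2$. Let $\mathcal D$ be a set of at most $n^{cm}$ distance functions on $V$, each with at most $s$ essential pairs and with values in $[-n^c,n^c]$. There is a randomized algorithm that is always correct on every distance function and makes $O(\sqrt{nms}\log^2n)$ expected queries on each $d\in\mathcal D$.
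\end{proposition}

By the minimax theorem, it will suffice to treat a hidden $d$ drawn from a known distribution on $\mathcal D$. We work with its double $D$, any value of which costs at most one query.

The idea is to keep a guess of $D$ with at most $t$ mistakes at each vertex, and to halve $t$ in each stage. A stage asks informative queries until none is left. At that point, a pair still in doubt is typically explained by a link that joins a mistake at one of its ends to a mistake at the other. There are few links, so few pairs are in doubt and a new guess is cheap to test. Also, the mistakes at one end help to locate a mistake at the other. As no query is informative, the new guess must then have few mistakes.

Assume that $n$ is large, and set
\[
\delta=10^{-4},\qquad\tau=\sqrt{nm/s},\qquad\varepsilon=\delta^2\tau/n,\qquad K=\sqrt{nms}.
\]
Then $1\le\tau\le\sqrt n$ and $K=s\tau=nm/\tau$. For $t\le\tau$ we have $t\varepsilon\le\delta^2$.

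The \emph{star} $S(v)$ of $v\in V$ is the set of pairs with an end in $\{v\}\times\{0,1\}$, so $|S(v)|\le8n$. A \emph{$t$-guess} for $D$ is a function $g$ on pairs that differs from $D$ on at most $t$ pairs of each star.

\subsubsection*{The query rules.}
Let $1\le t\le\tau$, and suppose that a fixed $g$ is a $t$-guess for every $D$ in the support of the distribution. We define the following functions of $D$.
\begin{itemize}
\item For $y\in W$, the set $B(y)$ consists of $y$ and all $z$ such that $g$ is wrong on $(y,z)$ or $(z,y)$. We have $|B(y)|\le2t$, and $z\in B(y)$ if and only if $y\in B(z)$.
\item $T$ is the set of pairs $(y,x)$ such that $g$ is wrong on $(y,x)$, or there is a link $(a,x)$ with $a\in B(y)$, or there is a link $(y,b)$ with $b\in B(x)$.
\item $F$ is the set of pairs $(y,x)$ for which some link $(a,b)$ has $a\in B(y)$ and $b\in B(x)$.
\item $Z_y$ records all values of $D$ to and from $y$, and all links with an end in $B(y)$ together with their lengths.
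\item A \emph{hub} is a point that lies on more than $\delta/\varepsilon$ links. $Z_*$ records the hubs and all values of $D$ to and from them.
\end{itemize}
Since $D$ has at most $3s$ links and $n\le s$,
\begin{equation}\label{eq:sizes}
|T|\le13st,\qquad|F|\le12st^2.
\end{equation}

From now on, probabilities and entropies refer to the current posterior. Under every posterior,
\begin{equation}\label{eq:entropy}
\begin{gathered}
\sum_{y\in W}H(Z_y)=O(st\log n),\qquad H(Z_*)=O(\varepsilon st\log n),\\
\sum_{f\in S(v)}H(D(f))=O(t\log n)\quad\text{for each }v\in V.
\end{gathered}
\end{equation}
To see this, describe the values at a point by its at most $t$ corrections to $g$. A correction or a link takes $O(\log n)$ bits. Each link occurs in at most $4t$ of the $Z_y$, and there are at most $6\varepsilon s/\delta$ hubs. This gives the first two bounds. For the third, let $r_f=\Pr[D(f)\ne g(f)]$. Then $H(D(f))\le r_f\ln(e/r_f)+O(r_f\log n)$. Now use $\sum_{f\in S(v)}r_f\le t$ and concavity.

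A pair $e$ is \emph{open} if $D(e)$ is not constant on the support of the posterior. Given a nonempty set $A\subseteq V$, we query an open pair $e$ whenever it satisfies one of these rules:
\begin{enumerate}
\item[(R1)] $H(D(e))\ge\varepsilon$;
\item[(R2)] $\Pr[e\in T]\ge\delta$;
\item[(R3)] $\sum_{y\in W}I(D(e);Z_y)\ge\delta t/(\varepsilon n)$;
\item[(R4)] $I(D(e);Z_*)\ge\delta t/n$;
\item[(R5)] $\sum_{v\in A}\sum_{f\in S(v)}I(D(e);D(f))\ge\delta|A|/s$.
\end{enumerate}
The posterior is \emph{settled} if no open pair satisfies a rule. The inequalities (R3)--(R5) then fail for all pairs, because a constant carries no information.

\subsubsection*{Settled posteriors.}
Fix a settled posterior, and let $M(e)$ be the most likely value of $D(e)$. We say that $D$ has an \emph{error} at $e$ if $D(e)\ne M(e)$, and that it \emph{overshoots} at $e$ if $D(e)>M(e)$.

A variable whose most likely value has probability $p$ has entropy at least $\ln(1/p)\ge1-p$. So by (R1), each error has probability less than $\varepsilon$. Any three values of $M$ are therefore attained together by some $D$ in the support. It follows that $M$ is itself the double of a distance function.

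Errors occur only at open pairs, and on those $M=g$ by (R2). Hence, for every $D$ in the support,
\begin{equation}\label{eq:error}
D(y,z)\ne M(y,z)\quad\Longrightarrow\quad z\in B(y)\text{ and }y\in B(z).
\end{equation}

For each pair $(y,x)$ we now use $Z_y$ to propose a short list of places where $x$ may have an error. Call a point $z$ \emph{promising} if
\[
D(y,z)+M(z,x)\le M(y,x).
\]
Call $b$ a \emph{successor} of $a$ if, in $D$, the pair $(a,b)$ is a link and $a$ is between $y$ and $b$. A \emph{dead end} is a promising point of $B(y)\setminus\{x\}$ with no promising successor.

If there is no dead end, let $\Lambda(y,x)=\emptyset$. Otherwise let $a$ be the first dead end in a fixed ordering of $W$. The list $\Lambda(y,x)$ consists of $a$ and, unless $a$ is a hub, all successors of $a$. It is determined by $Z_y$ and has at most $1+\delta/\varepsilon\le2\delta/\varepsilon$ points.

\begin{lemma}\label{lem:structure}
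Let $D'$ be a member of the support that overshoots at $(y,x)$. Let $J$ be the set of points between $y$ and $x$ in $M$. Then $|J|\le4t$. With probability at least $1-2\delta$ over $D$, we have $(y,x)\in F$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] for some $b\in J$, the pair $(y,b)$ is in $T$ and $D'$ overshoots at $(y,b)$;
\item[(b)] $D$ has an error at $(b,x)$ for some $b\in\Lambda(y,x)$;
\item[(c)] some hub $a$ satisfies $D(y,a)+D(a,x)\le M(y,x)$.
\end{enumerate}
Here $F$, $T$, $\Lambda$ and the hubs are those of $D$.
\end{lemma}

\begin{proof}
For $z\in J\setminus\{y,x\}$, the triangle inequality shows that $D'$ overshoots at $(y,z)$ or at $(z,x)$. Applying \eqref{eq:error} to $D'$ gives $|J|\le4t$.

Order $J$ by writing $z\preceq z'$ if $z$ is between $y$ and $z'$ in $M$. Let $y^*$ be maximal among the $z\in J$ with $D'(y,z)\le M(y,z)$. This set contains $y$ but not $x$. Let $(y^*,x^*)$ be the first link of a geodesic of $M$ from $y^*$ to $x$. Then $x^*\in J$ and $y^*\prec x^*$, so $D'$ overshoots at $(y,x^*)$. By the triangle inequality it also overshoots at $(y^*,x^*)$, and so this pair is open.

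By (R1) and (R2), with probability at least $1-\delta-6|J|\varepsilon\ge1-2\delta$ both of the following hold:
\begin{itemize}
\item $(y^*,x^*)\notin T$;
\item $D$ agrees with $M$ on all pairs with one end in $\{y,y^*,x^*\}$ and the other in $J$.
\end{itemize}
Fix such a $D$, and let $y^*=z_0,z_1,\dots,z_r=x^*$ be a geodesic of $D$. As $(y^*,x^*)\notin T$, we have $r\ge2$. Also
\[
D(y,y^*)+D(y^*,x^*)+D(x^*,x)=M(y,x)=D(y,x),
\]
so $y,z_0,\dots,z_r,x$ lie in this order on a shortest walk in $D$.

No $z_i$ with $0<i<r$ belongs to $J$, since it would then be between $y^*$ and $x^*$ in $M$. Hence
\[
M(y,z_i)+M(z_i,x)>M(y,x)=D(y,z_i)+D(z_i,x).
\]
Call $z$ \emph{left} if $M(y,z)>D(y,z)$, and \emph{right} if $M(z,x)>D(z,x)$. Every interior $z_i$ is left or right. By \eqref{eq:error}, left points lie in $B(y)$ and right points lie in $B(x)$.

Since $(y^*,x^*)\notin T$, we have $z_1\notin B(x^*)$. Therefore
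\begin{equation}\label{eq:zone}
M(z_1,x)\le M(z_1,x^*)+M(x^*,x)=D(z_1,x^*)+D(x^*,x)=D(z_1,x).
\end{equation}
So $z_1$ is not right. In the same way $z_{r-1}\notin B(y^*)$, and $z_{r-1}$ is not left. Some left point of the geodesic is thus followed by a right point, which proves $(y,x)\in F$.

By \eqref{eq:zone}, the point $z_1$ is promising. Start at $z_1$ and move to promising successors until the walk enters $J$ or cannot continue. The walk is finite, because it ascends in the betweenness order of $D$ from $y$. Every promising point outside $J$ is left, and so lies in $B(y)$.

Suppose the walk enters $J$ at $b$. The previous point is in $B(y)$, so $(y,b)\in T$. Moreover $b\ne y^*$, and $y^*$ is between $y$ and $b$ in $D$. The three values involved agree with $M$, so $y^*\prec b$. By the choice of $y^*$, the function $D'$ overshoots at $(y,b)$. This is (a).

Otherwise the walk stops at a dead end. Let $a$ be the dead end that defines $\Lambda(y,x)$. If $D(a,x)\ne M(a,x)$, then (b) holds. If not, then
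\[
D(y,a)+D(a,x)\le M(y,x)=D(y,x),
\]
because $a$ is promising. If $a$ is a hub, this is (c). If $a$ is not a hub, let $(a,b)$ be the first link of a geodesic of $D$ from $a$ to $x$. Then $b$ is a successor of $a$, so it belongs to $\Lambda(y,x)$ and is not promising. Hence
\[
D(y,b)+M(b,x)>M(y,x)=D(y,b)+D(b,x),
\]
and (b) holds.
\qed
\end{proof}

\begin{lemma}\label{lem:contract}
A settled posterior has at most $37st^2$ open pairs, and
\[
\sum_{v\in A}\mathbb E\,\bigl|\{e\in S(v):D(e)\ne M(e)\}\bigr|\le t|A|/64.
\]
\end{lemma}

\begin{proof}
Let $p(y,x)<\varepsilon$ be the probability of an overshoot at $(y,x)$. The three pairs that carry one value of $d$ lie in the same stars. An error at one of them is an error at all three, and is an overshoot at one at least.

By Lemma~\ref{lem:structure}, each pair with $p(y,x)>0$ lies in $F$ with probability at least $1-2\delta$. By \eqref{eq:sizes}, the number of open pairs is at most $3\cdot12st^2/(1-2\delta)\le37st^2$.

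Let $\Phi$ be the sum of $p(y,x)$ over the at most $4n|A|$ pairs with $x\in A\times\{0,1\}$. Draw $D$ and $D'$ independently. For each of (a), (b) and (c), we bound the probability that $D'$ overshoots at $(y,x)$ and that alternative holds, and we sum over these pairs. By Lemma~\ref{lem:structure}, the three sums total at least $(1-2\delta)\Phi$.

\smallskip\noindent\emph{Alternative (a).}
Let $q(e)=\Pr[e\in T]$, so that $\sum_eq(e)\le13st$. Apply Lemma~\ref{lem:info}(i) to the event that $D'$ overshoots at both $(y,b)$ and $(y,x)$. The probability for the pair $(y,x)$ is at most
\[
\sum_{b\in J\setminus\{y\}}q(y,b)\Bigl(I\bigl(D(y,b);D(y,x)\bigr)+2\varepsilon\,p(y,x)\Bigr).
\]
For each $(y,b)$, sum the information terms over $x$ using (R5). For the other terms, use $|J|\le4t$ whenever $p(y,x)>0$. The total is at most
\[
13st\cdot\delta|A|/s+8t\varepsilon\Phi\le13\delta t|A|+\delta\Phi.
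\]

\noindent\emph{Alternative (b).}
The list $\Lambda(y,x)$ is a function of $Z_y$. For each $b$, apply Lemma~\ref{lem:info}(i) to the event that $b\in\Lambda(y,x)$ and $(b,x)$ is an error. This gives
\[
\Pr[\text{(b)}]\le\sum_bI(D(b,x);Z_y)+2\varepsilon\,\mathbb E|\Lambda(y,x)|\le\sum_bI(D(b,x);Z_y)+4\delta.
\]
Multiply by $p(y,x)<\varepsilon$. For each $(b,x)$, sum over $y$ using (R3). The total is at most
\[
\varepsilon\cdot4n|A|\cdot\frac{\delta t}{\varepsilon n}+4\delta\Phi=4\delta t|A|+4\delta\Phi.
\]

\noindent\emph{Alternative (c).}
This event is determined by $Z_*$. By the triangle inequality, it never occurs together with an overshoot of the same $D$ at $(y,x)$. The second claim of Lemma~\ref{lem:info}(i) and (R4) give
\[
p(y,x)\Pr[\text{(c)}]\le I(D(y,x);Z_*)\le\delta t/n.
\]
The total is at most $4\delta t|A|$.

\smallskip
Together these bounds give $(1-7\delta)\Phi\le21\delta t|A|$, so $\Phi\le22\delta t|A|$. The definitions of $B$, $T$, $F$, $Z_y$, $Z_*$ and the five rules are symmetric under reversing all pairs. So the same bound holds for the pairs with $y\in A\times\{0,1\}$. The expected number of errors, summed over the stars of $A$, is therefore at most $3\cdot2\cdot22\delta t|A|\le t|A|/64$.
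\qed
\end{proof}

\subsubsection*{One stage.}
Lemma~\ref{lem:contract} bounds the errors only on average. Algorithm~\ref{alg:refine} tests the stars by sampling, keeps the good ones, and repeats on the rest.

The \emph{first stage} has no guess to start from. It takes $t=2\tau$ and uses rule (R1) alone. Each star then has at most $8n\varepsilon\le t/64$ expected errors, so the second conclusion of Lemma~\ref{lem:contract} holds in this stage too.

\begin{algorithm}
\caption{Refine Guess}\label{alg:refine}
\begin{algorithmic}[1]
\Function{Refine}{distribution of $D$, $g$, $t$}
\State $A\gets V$; \ $\rho\gets\min\{1,120\ln n/t\}$
\For{$\lceil5\log_2n\rceil$ rounds, or until $A=\emptyset$}
\While{some open pair satisfies a rule}
\State query it and update the posterior
\EndWhile
\State $M\gets$ the most likely values
\State sample each open pair independently with probability $\rho$
\State query the sampled pairs and update the posterior
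\For{$v\in A$}
\If{at most $\rho t/4$ sampled pairs of $S(v)$ differ from $M$}
\State store $M$ on $S(v)$ and remove $v$ from $A$
\EndIf
\EndFor
\EndFor
\If{$A\ne\emptyset$} abort
\EndIf
\State query and correct each pair on which two stored stars disagree
\State \Return the union of the stored stars
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
With probability at least $1-n^{-3}$, a stage returns a $(t/2)$-guess. It makes $O(K\log n+st\log^2n)$ expected queries.
\end{lemma}

\begin{proof}
By Chernoff bounds, a star with at most $t/8$ errors fails the test with probability at most $n^{-5}$. A star with more than $t/2$ errors passes with probability at most $n^{-5}$. When $\rho=1$, both probabilities are zero.

By Lemma~\ref{lem:contract} and Markov's inequality, the expected number of $v\in A$ whose star has more than $t/8$ errors is at most $|A|/8$. So each round at least halves $\mathbb E|A|$, and the stage aborts with probability at most $n^{-4}$. It stores a star with more than $t/2$ errors with probability $O(n^{-4}\log n)$. This proves the first claim.

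We count the queries with Lemma~\ref{lem:info}(ii), \eqref{eq:sizes} and \eqref{eq:entropy}.
\begin{itemize}
\item Since $H(D(e))=I(D(e);D)$, rule (R1) makes at most $H(D)/\varepsilon=O(m\log n/\varepsilon)=O(K\log n)$ expected queries.
\item Each query of (R2) is a new pair, and lies in $T$ with probability at least $\delta$. There are at most $13st/\delta$ of them in expectation.
\item Rules (R3) and (R4) each make $O(\varepsilon sn\log n)=O(K\log n)$ expected queries.
\item Within a round $A$ is fixed, and (R5) makes $O(st\log n)$ expected queries.
\item The sample of a round has expected size at most $37\rho st^2=O(st\log n)$. In the first stage its expected size is $O(n^2\log n/\tau)$. This is again $O(st\log n)$, because $n^2/\tau\le K=s\tau$.
\end{itemize}
If the stage succeeds, the final correction takes at most $nt/2$ queries. Failures add at most $n^2\cdot n^{-3}$ to the expectation.
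\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:class}]
Fix a distribution on $\mathcal D$. Run the first stage, and then stages with $t=\tau,\tau/2,\tau/4,\dots$ as long as $t\ge1$. Give each stage the distribution of $D$ conditioned on the history and on the success of all earlier stages. Its input $g$ is then a $t$-guess throughout the support, as required. Abort if this distribution is undefined or if an answer has probability zero under it.

With probability $1-O(n^{-3}\log n)$ all stages succeed. The last guess then has fewer than one mistake per star, so it equals $D$.

If the last guess is the double of some $d'\in\mathcal D$, query the essential pairs of $d'$ and output $d'$ if all answers match. In every other case, including an abort, query all pairs. By Lemma~\ref{lem:double}, the output is correct for every distance function. By Lemma~\ref{lem:stage}, the expected cost is
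\[
O(K\log^2n+s\tau\log^2n+s)+n^2\cdot O(n^{-3}\log n)=O(K\log^2n).
\]

Fixing the random choices, we obtain for each distribution on $\mathcal D$ an always correct deterministic algorithm with this average cost. Such algorithms have finitely many cost vectors on $\mathcal D$. By the minimax theorem, some mixture of them has expected cost $O(K\log^2n)$ on every $d\in\mathcal D$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:reduce}, it suffices to learn $d=d_G$ with $O(\sqrt{n\,\ell(d)\,s(d)}\log^3n)$ expected queries, where $n$ now counts the vertices of $d$. This bound also absorbs the $s(d)$ further queries of that lemma.

Let $\mathcal D(m,s)$ consist of the distance functions with at most $m$ links, at most $s$ essential pairs, and values in $[0,n^{c+1}]$. Links and their lengths determine a distance function, so $|\mathcal D(m,s)|\le n^{O(m)}$.

We proceed in levels $j=0,1,2,\dots$. At level $j$, for each integer $i$ with $0\le i\le\min\{j/2,\lceil\log_2n\rceil\}$, apply Proposition~\ref{prop:class} to $\mathcal D(m,s)$ with
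\[
m=\min\{2^in,n^2\},\qquad s=\min\{2^{j-i}n,n^2\}.
\]
Cut each run off at four times its bound on the expected cost, and stop when a run finishes. Level $j$ costs $O(2^{j/2}n^{3/2}\log^3n)$ queries.

Let $j_0=\lceil\log_2(\ell(d)/n)\rceil+\lceil\log_2(s(d)/n)\rceil$. Every level $j\ge j_0$ contains a run with $d\in\mathcal D(m,s)$, and that run finishes with probability at least $3/4$. The expected cost is therefore $O(2^{j_0/2}n^{3/2}\log^3n)$, which is the required bound.
\qed
\end{proof}

The number of edges entered the proof only through the number of hypotheses. This helps in the recognition problem of Faigle and Tur\'an~\cite{FT}, where the target is known up to the names of its vertices. The bound for sparse graphs then holds at every density.

\begin{corollary}\label{cor:rec}
Let $G_0$ be any directed acyclic graph on $n$ vertices. With $O(n\sqrt{C(G_0)}\log^2n)$ path queries, one can decide with one-sided error at most $1/3$ whether the reachability relation of a hidden directed graph is isomorphic to that of $G_0$.
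\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:class}, with $m=n+1$, to the at most $n!$ functions $d_G$ for which $G$ is a relabeling of $G_0$. Cut the run off at three times its bound on the expected cost. If it finishes with one of these functions, learn the hidden graph as in Lemma~\ref{lem:reduce} and answer accordingly. Otherwise reject.
\qed
\end{proof}

\section{Open problems}

Our algorithm computes with exponentially many hypotheses. We do not know whether $\tilde O(n\sqrt{C(G)})$ queries can be achieved in polynomial time, even for bounded degree, or by a deterministic algorithm. For undirected distance queries we have not proved a matching lower bound. A promise that the graph is unweighted can also make certificates much smaller, and it is open whether Theorem~\ref{thm:upper} holds for those certificates.

\end{document}
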